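\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsectiondis{\thesection.\arabic{subsection}}
\def\X{\mathscr X}\def\G{\mathcal G}\def\V{\mathcal V}\def\F{\mathcal F}
\def\E{\mathbb E}\def\BB{\mathbb B}\def\ZZ{\mathbb Z}\def\HH{\mathcal H}
\def\1{\mathbf 1}\def\<{\langle}\def\>{\rangle}\def\dd{\,\mathrm d}
\def\Err{\mathrm{Err}}

\begin{document}

\title{Decentralized Online Learning Over Infinite Graphs: Strong Consistency Holds Exactly in Spectral Dimension Zero}
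\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Li, Chen and Long proved that the consensus+innovations algorithm recovers an unknown element of a Hilbert space, in norm, on every finite connected graph whose nodes are jointly persistently exciting. We determine how far the finiteness of the graph can be relaxed. Let $p(t)$ be the return probability of the random walk on an infinite connected graph with bounded degrees and weights. We prove that the algorithm is mean square weakly consistent for all jointly exciting problems if and only if the graph is recurrent. When distant nodes have independent data, it is mean square strongly consistent for all such problems if and only if $p(2t)/p(t)\to1$. On a graph of spectral dimension $d\in(0,2]$, the worst limiting relative error has the exact order $d\log(2\mathrm e/d)$. Strong consistency fails on every infinite graph with weights bounded below, even for noise-free, time-invariant scalar measurements. On the integer line we give an explicit example whose error stays bounded away from zero, and we find the sharp decay of the remote signal energy that restores consistency.
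\end{abstract}

\section{Introduction}

Sensor networks are often used to solve inverse problems in which each sensor sees only a small part of the unknown. In the consensus+innovations algorithm, every node corrects its estimate with its own measurement and averages it with the estimates of its neighbors. The work of a node does not grow with the network, so the algorithm runs unchanged on a network of any size. Whether its guarantees also survive as the network grows is a separate question.

For finite-dimensional parameters, Kar, Moura and Ramanan (\cite{KMR}) and Kar and Moura (\cite{KM}) derived consistency from connectivity and joint observability. Wang, Li and Zhang (\cite{WLZ}) allowed dependent and non-stationary data. Zhang, Li, Chen and Long (\cite{ZLCL}) extended the theory to Hilbert spaces. They introduced an infinite-dimensional spatio-temporal persistence of excitation condition, and proved mean square and almost sure convergence in norm on every finite connected graph. Chen, Li and Zhang (\cite{CLZ}) relaxed the excitation condition for a regularized single-node algorithm. Gan and Liu (\cite{GL}) studied distributed least squares with infinitely many parameters, and Richards and Rebeschini (\cite{RR}) obtained optimal nonparametric rates when all nodes sample the same distribution. All these networks are finite.

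The geometry of large graphs is known to affect the accuracy and speed of distributed algorithms. Barooah and Hespanha (\cite{BH}) related estimation from relative measurements on infinite graphs to effective resistance. Berthier, Bach and Gaillard (\cite{BBG}) expressed gossip rates through the spectral dimension. Li, Lei and Wu (\cite{LLW}) observed that the local fluctuations of decentralized stochastic gradient descent on tori reflect recurrence and transience. To our knowledge, the following questions have not been answered.
\begin{itemize}
\item On which graphs does joint excitation imply consistency?
\item Does the answer change when the unknown is infinite-dimensional?
\item When consistency fails, how large is the remaining error?
\end{itemize}
They also matter for finite networks. The $k$-th estimate of a node depends only on the ball of radius $k$ around it. Hence a failure on an infinite graph rules out any vanishing error bound that is uniform over its finite pieces.

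We answer the three questions in terms of the return probability $p(t)$ of the random walk on the graph. Weak consistency holds for all jointly exciting problems exactly when $\int_0^\infty p(t)\dd t=\infty$ (Theorem \ref{thm:weak}). This settles the finite-dimensional case. Our main result, Theorem \ref{thm:main}, shows that strong consistency is governed by the much more restrictive condition $p(2t)/p(t)\to1$. It also determines the worst limiting error up to an absolute constant whenever $p$ is regularly varying. On $\ZZ$ and $\ZZ^2$, for example, the estimates always converge weakly and need not converge in norm.

The obstruction can be described simply. Let $\{\varphi_n\}$ be orthonormal and let the unknown be $\varphi_0$. A node $o$ that measures the $\varphi_0$-coordinate would learn the unknown by itself. A remote group of nodes measures only the inner product with $\varphi_0+\varphi_n$, so its estimates acquire a false component along $\varphi_n$. This component diffuses to $o$, where no nearby sensor can detect it. By the time information from $o$ has corrected the group, a more remote group has supplied a false component along $\varphi_{n+1}$. This is prevented only if the region explored by the random walk mixes long before it grows appreciably, which is what $p(2t)/p(t)\to1$ expresses.

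Several ingredients come from earlier work. The model, the excitation condition, and the comparison of the algorithm with one fixed positive operator are from \cite{ZLCL}. There the proof ends with the spectral theorem, which does not suffice here because the initial error is not square summable over the nodes. Theorem \ref{thm:weak} rests on an operator-valued version of a result of Arendt, Batty and B\'enilan (\cite{ABB}): a nonzero nonnegative potential makes the Schr\"odinger semigroup stable on $L^1(\mathbb R^n)$ for $n\le2$, but not in general for $n\geq3$. Domination of vector-valued semigroups by scalar ones is standard; see G\"uneysu, Milatovic and Truc (\cite{GMT}) for graphs. Defeating norm convergence by moving an iterate along an orthonormal sequence is the device of Hundal (\cite{Hundal}) and of Kopeck\'a and Paszkiewicz (\cite{KP}) for products of projections. We know of no precedent for the criterion and the error bounds of Theorem \ref{thm:main}.

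Section 2 formulates the problem, and Section 3 states the main results. Section 4 applies them to learning in a reproducing kernel Hilbert space (RKHS), Section 5 treats the integer line, and Section 6 concludes. Appendix A proves the theorems and their consequences, Appendix B proves the lemmas, and Appendix C contains two resolvent estimates.

We use the following notation. Hilbert spaces are real and separable. For a countable set $\V$ and a Hilbert space $\X$, the space $\ell^q$ consists of the families $x=(x_i)_{i\in\V}$ in $\X$ (or in $\mathbb R$) whose norm $\|x\|_q$ is finite. The space $\BB$ consists of the families of $\X$-valued random elements with $\|x\|_\BB=\sup_i\|x_i\|_{L^2}<\infty$, where $\|x_i\|_{L^2}^2=\E\|x_i\|^2$. We write $\delta_o$ for the indicator of a node $o$, $\1$ for the constant function one, and $g\otimes z$ for the family $(g(i)z)_{i\in\V}$. In the examples, $\{\varphi_n,n\ge0\}$ is an orthonormal basis of $\X$.

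\section{Online Learning for Random Inverse Problems over Infinite Graphs}

\subsection{The Graph and Its Return Exponent}

Let $\G$ be an infinite connected graph with node set $\V$ and weights $a_{ij}=a_{ji}\ge0$, positive exactly on the edges. We assume that the weights and the numbers of neighbors are bounded above. The Laplacian $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$ acts on scalar and on vector families. The entries $p_t(i,j)$ of $\mathrm e^{-tL}$ are the transition probabilities of the random walk that jumps from $i$ to $j$ at rate $a_{ij}$. Fix a node $o$ and put
\[
p(t)=p_t(o,o),\qquad g_t=(I+tL)^{-1}\delta_o,\qquad r(t)=g_t(o)=\int_0^\infty \mathrm e^{-s}p(ts)\dd s .
\]
The function $tr(t)$ increases to $\int_0^\infty p(s)\dd s$. The graph is \emph{recurrent} if this integral is infinite, and \emph{transient} otherwise.

\begin{definition}
Let $\eta(t)=-tr'(t)/r(t)$. The \emph{return exponent} of $\G$ is $\alpha=\limsup_{t\to\infty}\eta(t)$. We say that $\G$ has \emph{spectral dimension} $d$ if $p(\lambda t)/p(t)\to\lambda^{-d/2}$ as $t\to\infty$, for every $\lambda>0$.
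\end{definition}

\begin{lemma}\label{lem:alpha}
Neither recurrence nor $\alpha$ depends on $o$, and $0\le\alpha\le1$. If $\G$ is transient, then $\eta(t)\to1$. If $\G$ has spectral dimension $d$, then $\eta(t)\to\min\{d/2,1\}$. Moreover, $\alpha=0$ if and only if $p(2t)/p(t)\to1$.
\end{lemma}

\subsection{Measurements and the Learning Algorithm}

Node $i$ observes
\[
y_i(k)=H_i(k)f^*+v_i(k),\qquad k\ge0,
\]
where $f^*\in\X$ is unknown and $H_i(k)$ is a random bounded operator from $\X$ to a Hilbert space $\mathscr Y_i$. Starting from $f_i(0)=0$, the nodes run the algorithm of \cite{ZLCL}:
\begin{equation}\label{alg}
f_i(k+1)=f_i(k)+a(k)H_i^*(k)\big(y_i(k)-H_i(k)f_i(k)\big)+b(k)\sum_ja_{ij}\big(f_j(k)-f_i(k)\big).
\end{equation}
With $\HH(k)=\mathrm{diag}\{H_i(k)\}$, the error $e_i(k)=f_i(k)-f^*$ satisfies
\begin{equation}\label{err}
e(k+1)=e(k)-b(k)Le(k)+a(k)\HH^*(k)\big(v(k)-\HH(k)e(k)\big).
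\end{equation}
Throughout the paper we fix arbitrary gains that satisfy the following condition, and we put $\tau_k=\sum_{s<k}a(s)$.

\begin{condition}\label{cond}
The gains are positive, $a(k)$ is nonincreasing, $\sum_ka(k)=\infty$, $\sum_ka^2(k)<\infty$ and $\sum_k|a(k)-b(k)|<\infty$.
\end{condition}

\begin{assumption}\label{as1}
There are a filtration $\{\F(k),k\ge-1\}$ and a constant $\rho$ such that, for all $i$, $k$ and $x\in\X$, the elements $H_i(k)x$ and $v_i(k)$ are $\F(k)$-measurable, $\|H_i(k)\|\le\rho$ a.s., $\|v_i(k)\|_{L^2}\le\rho$ and $\E[H_i^*(k)v_i(k)|\F(k-1)]=0$.
\end{assumption}

\begin{assumption}[joint persistence of excitation]\label{as2}
There are an integer $h>0$, positive self-adjoint operators $T_i$ with $\bigcap_i\ker T_i=\{0\}$, and numbers $\epsilon_i(n)\ge0$ with $\sum_{i,n}\epsilon_i^2(n)<\infty$, such that
\[
\Big\|hT_ix-\sum_{k=nh}^{(n+1)h-1}\E[H_i^*(k)H_i(k)x\,|\,\F(nh-1)]\Big\|_{L^2}\le\epsilon_i(n)\|x\|_{L^2}
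\]
for every $\F(nh-1)$-measurable $x\in L^2(\Omega;\X)$.
\end{assumption}

\begin{assumption}\label{as3}
There is a constant $D$ such that the data $\{H_i(k),v_i(k),k\ge0\}$ of any two sets of nodes at graph distance greater than $D$ are independent.
\end{assumption}

\begin{remark}
On a finite graph, Assumption \ref{as3} is vacuous, and Assumption \ref{as2} is equivalent to the excitation condition of \cite[Lemma 3.2]{ZLCL}. For the nontrivial direction, test the latter on unit vectors that nearly attain the best constants $\epsilon_i(n)$. Condition \ref{cond} follows from the gain conditions of \cite{ZLCL}, read with $|a(k)-b(k)|=O(a^2(k)+b^2(k))$ as in the proofs there. We assume bounded forward operators, as in the RKHS part of \cite{ZLCL}, in place of its general moment conditions. Letting $n\to\infty$ in Assumption \ref{as2} gives $\|T_i\|\le\rho^2$.
\end{remark}

A \emph{problem} consists of the spaces, the unknown and the data. It is \emph{static} if $v_i(k)=0$ and $H_i(k)=H_i$ is deterministic, with $\sup_i\|H_i\|<\infty$ and $\bigcap_i\ker H_i=\{0\}$. A static problem satisfies all three assumptions with $T_i=H_i^*H_i$.

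\begin{definition}
The algorithm is \emph{weakly consistent} if $\E\<e_i(k),z\>^2\to0$ for all $i\in\V$ and $z\in\X$. It is \emph{strongly consistent} if $\E\|e_i(k)\|^2\to0$ for all $i\in\V$. The \emph{worst limiting error} is
\[
\Err(\G)=\sup\ \limsup_{k\to\infty}\|e_i(k)\|_{L^2},
\]
where the supremum is over all nodes $i$ and all problems with $\|f^*\|=1$ that satisfy Assumptions \ref{as1}--\ref{as3}.
\end{definition}

\section{Convergence Analysis}

\subsection{Asymptotic Behavior of the Mean Semigroup}

Let $T=\mathrm{diag}\{T_i\}$ and $A=L+T$, and fix $c\ge\sup_i(\sum_ja_{ij}+\|T_i\|)$. Denote the blocks of $\mathrm e^{-tA}$ by $P_t(i,j)$, so that $P_t(i,j)^*=P_t(j,i)$. Put
\[
u(t)=\mathrm e^{-tA}(\1\otimes f^*),\qquad \bar u(t)=(I+tA)^{-1}(\1\otimes f^*)=\int_0^\infty \mathrm e^{-s}u(ts)\dd s .
\]
For a unit vector $z\in\X$, the adjoint orbit $\xi(t)=\mathrm e^{-tA}(\delta_o\otimes z)$ satisfies
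\begin{equation}\label{dual}
\<(\mathrm e^{-tA}x)_o,z\>=\sum_j\<x_j,\xi_j(t)\>,\qquad x\in\BB .
\end{equation}

\begin{lemma}\label{lem:semi}
(a) We have $\|P_t(i,j)\|\le p_t(i,j)$. On each of $\ell^1$, $\ell^\infty$ and $\BB$, we have $\|\mathrm e^{-tA}\|\le1$ and $\|A\mathrm e^{-tA}\|\le(c/t)^{1/2}$.

(b) We have $\sum_j\|T_j^{1/2}\xi_j(t)\|\le(c/t)^{1/4}$ and $\<A\xi(t),\xi(t)\>\le p(t)/t$.

(c) If $\G$ is recurrent and $\bigcap_i\ker T_i=\{0\}$, then $\|\xi(t)\|_1\to0$ and $\|P_t(o,o)z\|/r(t)\to0$ for each fixed $z$.
\end{lemma}

The next lemma reduces the algorithm to the semigroup.

\begin{lemma}\label{lem:red}
(a) Under Assumptions \ref{as1} and \ref{as2}, $\sup_k\|e(k)\|_\BB<\infty$ and
\[
\lim_{m\to\infty}\limsup_{k\to\infty}\|e(k)-\mathrm e^{-\tau_kA}e(mh)\|_\BB=0 .
\]
(b) If Assumption \ref{as3} also holds, then $\|e_i(k)+u_i(\tau_k)\|_{L^2}\to0$ for every node $i$. Consequently,
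\begin{equation}\label{transfer}
\limsup_{k\to\infty}\|e_i(k)\|_{L^2}=\limsup_{t\to\infty}\|u_i(t)\|\ge\limsup_{t\to\infty}\|\bar u_i(t)\| .
\end{equation}
\end{lemma}

The convergence in Lemma \ref{lem:semi}(c) is not uniform in $z$, so it does not control $\|u_o(t)\|$. The following two lemmas bound this norm from above and from below.

\begin{lemma}\label{lem:upper}
If $\|f^*\|=1$ and $0<s\le t/2$, then
\[
\|u_o(t)\|\le4\Big(1-\frac{r(t)}{r(s)}\Big)+\frac{\|P_t(o,o)f^*\|}{r(t)}+\sqrt{\frac st}.
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $\G$ be recurrent and $\kappa>0$. For each $t>0$, let $w^t:\V\to[0,\kappa]$ be positive outside $o$, and put
\[
q_t=(I+tL+w^t)^{-1}\delta_o,\qquad \beta_t=\frac{q_t(o)}{r(t)}-\sum_jq_t(j).
\]
Then there is a static problem with $\|f^*\|=1$ and scalar measurements, with $\|H_j\|$ vanishing at infinity, such that
\[
\limsup_{t\to\infty}\|\bar u_i(t)\|\ge\tfrac12\limsup_{t\to\infty}\beta_t\qquad\text{for every }i\in\V .
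\]
\end{lemma}

\subsection{Consistency of the Decentralized Algorithm}

\begin{theorem}\label{thm:weak}
The algorithm (\ref{alg}) is weakly consistent for every problem satisfying Assumptions \ref{as1} and \ref{as2} if and only if $\G$ is recurrent. On a transient graph it fails for a static problem with $\X=\mathbb R$, and $\Err(\G)=1$.
\end{theorem}

In finite dimension the two kinds of consistency coincide, so recurrence is the exact condition for both. In infinite dimension they separate.

\begin{theorem}\label{thm:main}
The algorithm (\ref{alg}) is strongly consistent for every problem satisfying Assumptions \ref{as1}--\ref{as3} if and only if
\begin{equation}\label{sv}
\lim_{t\to\infty}\frac{p(2t)}{p(t)}=1 .
\end{equation}
More precisely, the following bounds hold, with $\alpha\log(\mathrm e/\alpha)=0$ for $\alpha=0$.

I. For every $\G$,
\[
\frac\alpha8\le\Err(\G)\le9\alpha\log\frac{\mathrm e}{\alpha}.
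\]

II. If $\eta(t)$ converges, in particular if $\G$ has a spectral dimension, then
\[
\frac{\alpha}{20}\log\frac{\mathrm e}{\alpha}\le\Err(\G)\le9\alpha\log\frac{\mathrm e}{\alpha}.
\]
On a recurrent graph, each lower bound is achieved at all nodes simultaneously by one static problem with scalar measurements.
\end{theorem}

\begin{corollary}\label{cor:ex}
(a) If the edge weights are bounded below by a positive constant, then $\Err(\G)\ge1/16$.

(b) On the half-line $\{1,2,\dots\}$ with $a_{n,n+1}=2^{-n}$, we have $\Err(\G)=0$.
\end{corollary}

\begin{remark}
Thus weakening the remote links can restore consistency. Polynomial weakening is not enough. By Kasahara's theorem (\cite{Kasahara}), if the mass function of a Krein string is regularly varying at infinity with index $\nu>0$, then its resolvent at the endpoint is regularly varying at zero with index $-1/(1+\nu)$. The half-line with $a_{n,n+1}=n^{-\theta}$, $\theta\geq0$, is such a string with $\nu=1/(1+\theta)$. Hence $\eta(t)\to1/(2+\theta)$. Since $\theta$ can be arbitrarily large, the logarithm in part I cannot be removed.
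\end{remark}

\begin{remark}
The obstruction comes from the excitation being only joint. Suppose that $T_j\ge S$ for all $j$ and one strictly positive operator $S$. For $f^*=S^{1/2}x$, (\ref{dual}) and Lemma \ref{lem:semi}(b) give $\|u_o(t)\|\le(c/t)^{1/4}\|x\|$. Such $f^*$ are dense, so Assumptions \ref{as1}--\ref{as3} then give strong consistency on every graph.
\end{remark}

No independence between nodes is needed in \cite{ZLCL}. For strong consistency, this feature is special to finite graphs.

\begin{proposition}\label{prop:dep}
On every infinite graph $\G$ there is a problem satisfying Assumptions \ref{as1} and \ref{as2}, with data i.i.d.\ in time, for which $\limsup_k\E\|e_o(k)\|^2\ge a^2(0)/8$.
\end{proposition}

\section{Decentralized Online Learning in RKHS over Infinite Graphs}

Let $K$ be a continuous positive definite kernel on a compact metric space. Let $\mathscr H_K$ be its RKHS and $K_x=K(\cdot,x)$. In a \emph{kernel problem}, node $i$ observes $f^*(x_i(k))+v_i(k)$, where $f^*\in\mathscr H_K$ and $x_i(k)$ is a random input. This is the model of Section 2 with $\X=\mathscr H_K$ and $H_i(k)=\<\cdot,K_{x_i(k)}\>$. Both criteria remain exact within this class.

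\begin{corollary}\label{cor:rkhs}
(a) The graph is recurrent if and only if $\E\sup_x|f_i(k)(x)-f^*(x)|^2\to0$ at every node, for every kernel problem satisfying Assumptions \ref{as1} and \ref{as2}.

(b) Condition (\ref{sv}) holds if and only if $\E\|f_i(k)-f^*\|_{\mathscr H_K}^2\to0$ at every node, for every kernel problem satisfying Assumptions \ref{as1}--\ref{as3}.
\end{corollary}

The lattice $\ZZ^d$ with unit weights has spectral dimension $d$. On $\ZZ$ and $\ZZ^2$, kernel estimates therefore converge uniformly, while for a suitable kernel they do not converge in $\mathscr H_K$. For $d\ge3$, even pointwise convergence can fail.

\section{An Explicit Example on the Integer Line}

Let $\G=\ZZ$ with unit weights. Theorem \ref{thm:main} gives a large error along a subsequence. In the following example the error is large at all late times. Take $f^*=\varphi_0$, no noise, and
\begin{equation}\label{line}
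H_0=\<\cdot,\varphi_0\>,\qquad H_j=2^{-n}\<\cdot,\varphi_0-\varphi_n\>\quad\text{for }2^{n-1}\le|j|<2^n,\ n\ge1 .
\end{equation}

\begin{theorem}\label{thm:line}
I. For the static problem (\ref{line}), there is an absolute constant $c_0>0$ such that $\liminf_k\|e_i(k)\|\ge c_0$ at every node $i$. Moreover, $\sum_{|j|>m}\<T_jf^*,f^*\>\le2/m$ for $m\ge1$.

II. If a problem on $\ZZ$ satisfies Assumptions \ref{as1}--\ref{as3} and
\begin{equation}\label{tail}
\lim_{m\to\infty}m\sum_{|j|>m}\<T_jf^*,f^*\>=0,
\end{equation}
then the algorithm (\ref{alg}) is strongly consistent.
\end{theorem}

Thus a remote signal energy of $o(1/m)$ guarantees strong consistency, and $O(1/m)$ does not. In (\ref{line}) the pooled operator $\sum_jT_j$ is strictly positive and has finite trace, so the corresponding centralized iteration converges in norm.

\begin{remark}
Restrict (\ref{line}) to the path $\{-N,\dots,N\}$. The problem then lives in a space of dimension $O(\log N)$, and the algorithm converges by \cite{ZLCL}. For static problems, the estimates in the proof of Lemma \ref{lem:red} depend only on $c$, $\|f^*\|$ and the gains, and they hold on finite graphs as well. The proof of part I uses only walks that stay in $|j|<\sqrt t$. Hence there is a $k_0$, independent of $N$, such that $\|e_0(k)\|\ge c_0/2$ whenever $k\ge k_0$ and $\tau_k\le N^2$. Without communication, node $0$ would have error $O(\mathrm e^{-\tau_k})$.
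\end{remark}

\section{Conclusions}

We have found the exact range of graphs over which the mean square consistency theorem of \cite{ZLCL} extends, for bounded forward operators. With arbitrary dependence between nodes, it holds only on finite graphs. With dependence of finite range, it holds exactly when the return probability is slowly varying. Its weak version holds exactly on recurrent graphs. The counterexamples in Theorems \ref{thm:weak}, \ref{thm:main} and \ref{thm:line} are deterministic, so they also exclude almost sure consistency. Our positive results are in mean square only. Their almost sure versions, directed graphs, and consensus gains much larger than the innovation gains are not treated here.

\appendices

\section{Proofs of the Results in Sections 3--5}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Let $\G$ be recurrent. Any node can serve as $o$. By (\ref{dual}) and Lemma \ref{lem:semi}(c), for each $m$,
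\[
\big\|\<(\mathrm e^{-\tau_kA}e(mh))_o,z\>\big\|_{L^2}\le\|e(mh)\|_\BB\,\|\xi(\tau_k)\|_1\to0 .
\]
Lemma \ref{lem:red}(a) now gives weak consistency.

Let $\G$ be transient. Take $\X=\mathbb R$, $f^*=1$, $H_o=\sqrt\varepsilon$ and $H_j=0$ for $j\ne o$. The equation $(I+tA)\bar u=\1$ gives $\bar u=\1-t\varepsilon\bar u_og_t$. Hence
\[
\bar u_o(t)=\frac1{1+\varepsilon tr(t)}\ge\Big(1+\varepsilon\int_0^\infty p(s)\dd s\Big)^{-1}.
\]
By (\ref{transfer}), consistency fails, and letting $\varepsilon\to0$ gives $\Err(\G)\ge1$. The reverse inequality follows from (\ref{transfer}) and $\|u_i(t)\|\le\|f^*\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (\ref{transfer}), the limiting error is homogeneous in $f^*$. So the criterion (\ref{sv}) follows from part I and Lemma \ref{lem:alpha}. On a transient graph $\alpha=\Err(\G)=1$, and all the bounds hold. Let $\G$ be recurrent.

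\emph{Upper bound.} Fix $0<\sigma\le1/2$ and put $s=\sigma^2t$. Then
\[
1-\frac{r(t)}{r(s)}\le\log\frac{r(s)}{r(t)}=\int_s^t\eta(x)\frac{\mathrm dx}x .
\]
Lemmas \ref{lem:upper} and \ref{lem:semi}(c) give $\limsup_t\|u_o(t)\|\le8\alpha\log(1/\sigma)+\sigma$. Take $\sigma=\alpha/\mathrm e$ if $\alpha>0$, and let $\sigma\to0$ if $\alpha=0$. Since $o$ is arbitrary, (\ref{transfer}) gives the upper bound.

\emph{Lower bound in I.} Apply Lemma \ref{lem:lower} with $w^t\equiv1$. Then $q_t=\frac12g_{t/2}$, and Lemma \ref{lem:green}(a) gives
\[
\beta_t=\frac{r(t/2)-r(t)}{2r(t)}\ge\frac{\eta(t/2)}4 .
\]
The resulting problem has limiting error at least $\alpha/8$ at every node.

\emph{Lower bound in II.} Suppose that $\eta(t)\to\alpha>0$. Put $\Lambda=1+1/\alpha$ and $s=t/\Lambda$, and define
\[
x=(I+sL)^{-1}g_s-(1-\eta(s))g_s .
\]
By Lemma \ref{lem:green}(a), $x_o=\|g_s\|_2^2-(1-\eta(s))r(s)=0$. Outside $o$ we have $(I+sL)x=g_s>0$. It follows that $x>0$ outside $o$. Otherwise, since $x$ vanishes at infinity, it would attain a nonpositive minimum at a node $j\ne o$, and there $((I+sL)x)_j\le0$.

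Put $\tilde q=x+(1+\alpha)g_s$ and $w^t=\Lambda(1-g_s/\tilde q)-1$. Since $g_s/\tilde q\le1/(1+\alpha)$, with strict inequality outside $o$, we have $0\le w^t\le\Lambda$ and $w^t>0$ outside $o$. From $(I+sL)\tilde q=g_s+(\eta(s)+\alpha)\delta_o$ we get
\[
(I+tL+w^t)\tilde q=\Lambda(sL\tilde q+\tilde q-g_s)=\Lambda(\eta(s)+\alpha)\delta_o .
\]
Also $\tilde q(o)=(1+\alpha)r(s)$, $\sum_j\tilde q(j)=1+\eta(s)+\alpha$, and $r(s)/r(t)\to\Lambda^\alpha$. Therefore
\[
\beta_t=\frac{(1+\alpha)r(s)/r(t)-1-\eta(s)-\alpha}{\Lambda(\eta(s)+\alpha)}
\longrightarrow\frac12\Big(\Lambda^\alpha-1-\frac\alpha{1+\alpha}\Big)\ge\frac\alpha2\Big(\log\frac1\alpha-1\Big).
\]
Lemma \ref{lem:lower} gives a problem with limiting error at least $\frac\alpha4(\log\frac1\alpha-1)$. The larger of this number and $\alpha/8$ is at least their average with weights $\frac15$ and $\frac45$, which equals $\frac\alpha{20}\log\frac{\mathrm e}\alpha$.
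\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
(a) Let $a_*>0$ be a lower bound for the edge weights. By Lemma \ref{lem:green}(b), $g_t(j)\ge r(t)/2$ at all nodes within distance $a_*tr(t)/2$ of $o$. There are at least $a_*tr(t)/2$ such nodes. Since $\sum_jg_t(j)=1$, we get $r^2(t)\le4/(a_*t)$. Hence $\alpha\ge1/2$.

(b) Take $o=1$ and let $x$ be the indicator of $\{1,\dots,n\}$. The Cauchy--Schwarz inequality gives
\[
1=\<(I+tL)g_t,x\>^2\le r(t)\<(I+tL)x,x\>=r(t)(n+t2^{-n}).
\]
Lemma \ref{lem:green}(b) gives $1\ge\sum_{j\le n}g_t(j)\ge nr(t)-2^{n+1}/t$. Take $n=\lceil\log_2t\rceil$ in the first inequality and $n=\lfloor\log_2(t/\log t)\rfloor$ in the second. Then $r(t)\log_2t\to1$. Thus $r(2t)/r(t)\to1$, and $\alpha=0$ by Lemma \ref{lem:green}(a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dep}]
Let $B(k)$ be the ball of radius $k$ around $o$, and let $\pi(k)=\prod_{s=1}^{k-1}(I-b(s)L)\delta_o$. This vector is supported in $B(k)$ and its entries sum to one. It tends to zero in $\ell^2$ by the spectral theorem, because $b(s)\to0$, $\sum_sb(s)=\infty$ and $L$ is injective on $\ell^2$. So we can choose $k_1<k_2<\cdots$ such that the sets $Z_1=B(k_1)$ and $Z_n=B(k_n)\setminus B(k_{n-1})$ satisfy $\sum_{j\in Z_n}\pi_j(k_n)\ge1/2$.

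Let $\sigma_n(k)$ be uniform on $\{0,\dots,2nk_n-1\}$ and let $\chi(k)$ be a fair sign, with all these variables independent. Take $f^*=0$ and
\[
H_j(k)=\<\cdot,\varphi_{\sigma_n(k)}\>,\qquad v_j(k)=\chi(k),\qquad j\in Z_n .
\]
Assumptions \ref{as1} and \ref{as2} hold with $h=1$ and $\epsilon_j(n)=0$.

With probability at least $1/2$, the index $\sigma_n(0)$ differs from all the other indices $\sigma_l(k)$ with $l\le n$ and $k<k_n$. The algorithm acts on each coordinate separately, and $f_o(k_n)$ depends only on data in $B(k_n)$. On this event, the coordinate $\sigma_n(0)$ is therefore affected only by the consensus term after the first step. Hence
\[
\<f_o(k_n),\varphi_{\sigma_n(0)}\>=a(0)\chi(0)\sum_{j\in Z_n}\pi_j(k_n),
\]
and $\E\|e_o(k_n)\|^2\ge a^2(0)/8$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rkhs}]
The set $\{K_x\}$ is compact in $\mathscr H_K$. If $z_1,\dots,z_n$ is an $\varepsilon$-net for it, then
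\[
\sup_x|e_i(k)(x)|\le\sum_{l\le n}|\<e_i(k),z_l\>|+\varepsilon\|e_i(k)\| .
\]
On a recurrent graph, Theorem \ref{thm:weak} and Lemma \ref{lem:red}(a) thus give uniform convergence. Under (\ref{sv}), Theorem \ref{thm:main} gives norm convergence.

For the converses, write the static counterexamples of these theorems as $H_j=\<\cdot,z_j\>$, with the nodes numbered $1,2,\dots$. The vectors $z_j$ tend to zero and span a dense subspace of $\X$. Let $\Psi:[0,1]\to\X$ interpolate linearly between the values $\Psi(1/j)=z_j$, with $\Psi(0)=0$. The kernel $K(x,x')=\<\Psi(x),\Psi(x')\>$ is continuous, and $f\mapsto\<f,\Psi(\cdot)\>$ is an isometry of $\X$ onto $\mathscr H_K$. Under this isometry, $H_j$ is evaluation at $1/j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
I. Let $Z_n=\{j:2^{n-1}\le|j|<2^n\}$. The tail bound follows from $|Z_n|=2^n$ and $\<T_jf^*,f^*\>=4^{-n}$ on $Z_n$.

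In the basis $\delta_j\otimes\varphi_n$, the operator $-A$ is the generator of a killed Markov chain on pairs (position, label). The position performs the random walk on $\ZZ$. While the position is in $Z_n$, the labels $0$ and $n$ turn into each other at rate $4^{-n}$. The state $(0,0)$ is killed at rate one. Thus $\<u_i(t),\varphi_n\>$ is the probability that the chain started from $(i,n)$ is alive at time $t$ and has label $0$.

Let $4^n\le t<4^{n+1}$. Consider the event that the walk stays in $\{|j|<2^n\}$ during $[0,4^{n+1}]$ and in $Z_n$ during $[4^n/2,4^{n+1}]$. By Donsker's theorem, for fixed $i$ and all large $n$, its probability is at least an absolute constant $c_1>0$.

Condition on such a path and put $\theta=4^{-n}t\in[1,4)$. The label stays equal to $n$ during $[0,t/2]$ with probability at least $\mathrm e^{-\theta/2}$. It then changes exactly once during $[t/2,t]$ with probability $(\theta/2)\mathrm e^{-\theta/2}$. In this case the chain is alive with label $0$ at time $t$. Hence $\|u_i(t)\|\ge c_0:=2\mathrm e^{-4}c_1$ for all large $t$. Lemma \ref{lem:red}(b) completes the proof of I.

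II. Condition (\ref{tail}) is invariant under translation, so it suffices to show that $u_0(t)\to0$ when $\|f^*\|=1$. Take $o=0$. Both $p(t)$ and $r(t)$ are at most $Ct^{-1/2}$. Let $\phi_j(s)$ be the probability that the walk from $j$ avoids $0$ during $[0,s]$. The reflection principle gives
\[
\phi_j(s)=\sum_{-|j|<l\le|j|}p_s(0,l)\le\min\{1,2|j|p(s)\}.
\]
Moreover, $\phi(0)=\1-\delta_0$ and $\phi'+L\phi=-2\phi_1\delta_0$. Differentiating $\mathrm e^{-(t-s)A}(\phi(s)\otimes f^*)$ in $s$ and integrating, we obtain
\[
u_0(t)=P_t(0,0)f^*+\int_0^t\Big(2\phi_1(s)P_{t-s}(0,0)f^*-\sum_j\phi_j(s)P_{t-s}(0,j)T_jf^*\Big)\dd s .
\]
Put $S(s)=\sum_j\phi_j^2(s)\<T_jf^*,f^*\>$. By the Cauchy--Schwarz inequality and the second bound of Lemma \ref{lem:semi}(b),
\begin{equation}\label{duh}
\|u_0(t)\|\le p(t)+C\int_0^t\Big(\frac{\|P_{t-s}(0,0)f^*\|}{s^{1/2}}+\frac{S(s)^{1/2}}{(t-s)^{3/4}}\Big)\dd s .
\end{equation}
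The function $s^{1/2}\|P_s(0,0)f^*\|$ is bounded and tends to zero, by Lemma \ref{lem:semi}(a) and (c). The same is true of $s^{1/2}S(s)$, by (\ref{tail}) and
\[
S(s)\le8p^2(s)\int_0^{1/(2p(s))}m\sum_{|j|>m}\<T_jf^*,f^*\>\dd m .
\]
Substitute $s=t\theta$ in (\ref{duh}). The integrand tends to zero for each $\theta\in(0,1)$, and it is dominated by a multiple of $\theta^{-1/2}(1-\theta)^{-1/2}+\theta^{-1/4}(1-\theta)^{-3/4}$. Hence $u_0(t)\to0$.
\end{proof}

\section{Proofs of the Lemmas in Sections 2--3}

\begin{proof}[Proof of Lemma \ref{lem:alpha}]
By Lemma \ref{lem:green}(a), $0\le\eta\le1$, and $\Phi(s)=\log r(\mathrm e^s)$ satisfies $\Phi'(s)=-\eta(\mathrm e^s)$ and $|\Phi''|\le2$. We use a consequence of Taylor's formula: if a function $F$ has a bounded second derivative and $F(s+a)-F(s)\to0$ for every $a>0$, then $F'(s)\to0$. Applied to $\Phi(s)+\nu s$, it shows that $\eta(t)\to\nu$ if $r$ is regularly varying with index $-\nu$. The converse follows by integration.

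Let $r_j$ be the function $r$ for the root $j$. Lemma \ref{lem:green}(b) and the symmetry of the resolvent give $|tr_j(t)-tr(t)|\le R(j)$. So recurrence does not depend on the root. In the recurrent case $r_j/r\to1$, and the consequence above, applied to $\Phi_j-\Phi$, gives $\eta_j-\eta\to0$. In the transient case $tr(t)$ has a finite positive limit, so $\eta\to1$ for every root.

The function $tr(t)$ is the Laplace transform of $p$ at $1/t$. If $p$ is regularly varying with index $-d/2\ge-1$, then $tr(t)$ is regularly varying with index $1-d/2$ by Karamata's theorems (\cite[Sections 1.5--1.7]{BGT}). Hence $\eta\to d/2$. If $d>2$, the graph is transient.

Since $p$ is decreasing, (\ref{sv}) is equivalent to slow variation of $p$, and so it implies $\alpha=0$. Conversely, if $\alpha=0$, then $r$ is slowly varying. Karamata's Tauberian theorem and the monotone density theorem (\cite[Theorems 1.7.1 and 1.7.2]{BGT}) then give $p(t)/r(t)\to1$, and (\ref{sv}) follows.
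\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:semi}]
(a) Put $W=I-A/c$. By the choice of $c$, the norm of each block $W_{ij}$ is at most the corresponding entry of the symmetric stochastic matrix $I-L/c$. Hence $W$ is a contraction on the three spaces. Let $\pi_n=\mathrm e^{-ct}(ct)^n/n!$. Then $\mathrm e^{-tA}=\sum_n\pi_nW^n$, which gives the first two assertions. Also
\[
A\mathrm e^{-tA}=c\sum_{n\ge0}\pi_n\Big(1-\frac n{ct}\Big)W^n ,
\]
and $\sum_n\pi_n|1-n/(ct)|\le(ct)^{-1/2}$, because the Poisson law has mean and variance $ct$.

(b) Let $s_j=\xi_j/\|\xi_j\|$, with $s_j=0$ if $\xi_j=0$. Since $\<\xi_j-\xi_l,s_j\>\ge\|\xi_j\|-\|\xi_l\|$ and the weights are symmetric, $\sum_j\<(L\xi)_j,s_j\>\ge0$. Thus $\sum_j\<T_j\xi_j,s_j\>\le\|A\xi\|_1$. It follows that
\[
\sum_j\|T_j^{1/2}\xi_j\|=\sum_j\|\xi_j\|^{1/2}\<T_j\xi_j,s_j\>^{1/2}\le\|\xi\|_1^{1/2}\|A\xi\|_1^{1/2}\le(c/t)^{1/4}.
\]
The operator $A$ is positive and self-adjoint on $\ell^2$, and $\lambda\mathrm e^{-2t\lambda}\le\mathrm e^{-t\lambda}/t$. Hence $\<A\xi,\xi\>\le\<P_t(o,o)z,z\>/t\le p(t)/t$.

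(c) Suppose that $x\in\ell^\infty$ and $Ax=0$. Apply Lemma \ref{lem:energy} with $f=x$ and let $t\to\infty$. Since $tg_t(j)\to\infty$, every $D_j(x)$ vanishes. So $x$ is constant, with value in $\bigcap_j\ker T_j=\{0\}$. By the Hahn--Banach theorem, $A$ has dense range in $\ell^1$. By (a), the contractions $\mathrm e^{-tA}$ tend to zero on this range, and therefore on all of $\ell^1$.

Next put $\zeta=\xi(t)/r(t)$ and $B_t=P_t(o,o)/r(t)$. Then $\zeta_o=B_tz$, and $0\le B_t\le I$ because $p(t)\le r(t)$. By (b), $\<A\zeta,\zeta\>\le1/(tr(t))\to0$. Hence $\zeta_j-\zeta_o\to0$ and $T_j\zeta_j\to0$ for each $j$. So $T_j\zeta_o\to0$ for each $j$, and every weak cluster point of $\zeta_o$ is zero. Finally, $\|B_tz\|^2\le\<B_tz,z\>\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:red}]
(a) Let $I_n=\{nh,\dots,(n+1)h-1\}$, $\bar a_n=a(nh)$, $s_n=\tau_{nh}$ and $x_n=e(nh)$. Put
\[
\omega_n=\bar a_n^2+(\bar a_n-\bar a_{n+1})+\sum_{k\in I_n}|a(k)-b(k)|+\bar a_n\sup_i\epsilon_i(n).
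\]
Then $\sum_n\omega_n<\infty$ and $(\bar a_n+\omega_n)^2\le C\omega_n$. For $k\in I_n$, both $a(k)$ and $b(k)$ are within $\omega_n$ of $\bar a_n$. The operators $L$ and $Q(k)=\HH^*(k)\HH(k)$ are uniformly bounded on $\BB$, so (\ref{err}) gives
\begin{equation}\label{inblock}
\|e(k)-x_n\|_\BB\le C(\bar a_n+\omega_n)(1+\|x_n\|_\BB),\qquad k\in I_n .
\end{equation}
Define
\[
M_n=\sum_{k\in I_n}\big(\HH^*(k)v(k)-Q(k)x_n+\E[Q(k)x_n|\F(nh-1)]\big).
\]
This family is $\F((n+1)h-1)$-measurable, has conditional mean zero given $\F(nh-1)$, and satisfies $\|M_n\|_\BB\le C(1+\|x_n\|_\BB)$.

Sum (\ref{err}) over $I_n$. In the increments, replace both gains by $\bar a_n$ and $e(k)$ by $x_n$. Use Assumption \ref{as2} to replace $\sum_{k\in I_n}\E[Q(k)x_n|\F(nh-1)]$ by $hTx_n$. Finally, replace $I-h\bar a_nA$ by $\mathrm e^{-(s_{n+1}-s_n)A}$. Each replacement costs at most $C\omega_n(1+\|x_n\|_\BB)$. Hence
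\[
x_{n+1}=\mathrm e^{-(s_{n+1}-s_n)A}x_n+\bar a_nM_n+\Delta_n,\qquad\|\Delta_n\|_\BB\le C\omega_n(1+\|x_n\|_\BB).
\]
For fixed $n$ and $i$, the elements $(\mathrm e^{-(s_n-s_{l+1})A}M_l)_i$, $l<n$, are martingale differences. They are therefore orthogonal in $L^2$. Iterating from $m$ and using Lemma \ref{lem:semi}(a), we get
\[
\|x_n-\mathrm e^{-(s_n-s_m)A}x_m\|_\BB\le\theta_m\Big(1+\max_{m\le l<n}\|x_l\|_\BB\Big),\qquad
\theta_m=C\Big(\sum_{l\ge m}\bar a_l^2\Big)^{1/2}+C\sum_{l\ge m}\omega_l .
\]
Since $\theta_m\to0$, choosing $m$ with $\theta_m\le1/2$ shows that $\{x_n\}$ is bounded. The right-hand side is then at most $C\theta_m$ for all $m$. For fixed $m$ and $k\in I_n$, Lemma \ref{lem:semi}(a) gives
\[
\|\mathrm e^{-\tau_kA}-\mathrm e^{-(s_n-s_m)A}\|\le(s_m+ha(0))\Big(\frac c{s_n-s_m}\Big)^{1/2}\to0 .
\]
Together with (\ref{inblock}), this proves (a).

(b) Since $e(0)=-\1\otimes f^*$, by (a) it suffices to show that $(\mathrm e^{-tA}(e(m)-e(0)))_o\to0$ in $L^2$ for each fixed $m$. Constants may now depend on $m$. We treat the fluctuation and the mean separately.

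The element $e_j(m)$ depends only on the data within distance $m$ of $j$. So $e_j(m)$ and $e_l(m)$ are independent if $\mathrm{dist}(j,l)>2m+D$. As the degrees are bounded,
\[
\big\|\big(\mathrm e^{-tA}(e(m)-\E e(m))\big)_o\big\|_{L^2}^2\le C\!\!\sum_{\mathrm{dist}(j,l)\le2m+D}\!\!p_t(o,j)p_t(o,l)\le C\sum_jp_t^2(o,j)=Cp(2t)\to0 .
\]

By (\ref{err}), $\E e(m)-e(0)$ is a finite linear combination of families of the forms $Lx$ and $\E[\HH^*(k)\zeta]$, where $x\in\ell^\infty$ and $\sup_j\|\zeta_j\|_{L^2}<\infty$. By (\ref{dual}), we must show that their pairings with $\xi(t)$ tend to zero uniformly over unit vectors $z$. For the first form, Lemma \ref{lem:semi} gives
\[
\|L\xi(t)\|_1\le\|A\xi(t)\|_1+\|T\xi(t)\|_1\le(c/t)^{1/2}+c^{1/2}(c/t)^{1/4}.
\]
For the second form, let $k\in I_n$. Assumption \ref{as2} gives $\E\|H_j(k)x\|^2\le h\<T_jx,x\>+\epsilon_j(n)\|x\|^2$ for deterministic $x\in\X$. Hence
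\[
\Big|\sum_j\E\<\zeta_j,H_j(k)\xi_j(t)\>\Big|\le C(c/t)^{1/4}+C\sum_j\epsilon_j(n)^{1/2}p_t(o,j).
\]
The last sum tends to zero, because $\epsilon_j(n)$ vanishes at infinity in $j$ and $p_t(o,j)\le p(2t)^{1/2}\to0$.

The equality in (\ref{transfer}) follows because $u$ is Lipschitz and $\tau_{k+1}-\tau_k\to0$. The inequality follows from the integral formula for $\bar u$ and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
The equation $g_s+sLg_s=\delta_o$ gives
\[
\1=\Big(\1-\frac{g_s}{r(s)}\Big)+\frac{\delta_o}{r(s)}-\frac{sLg_s}{r(s)} .
\]
Insert this in $\<u_o(t),z\>=\sum_j\<f^*,\xi_j(t)\>$. We bound the three terms uniformly in the unit vector $z$.

Let $\mu$ be the spectral measure of $L$ at $\delta_o$. Since $0\le g_s\le r(s)$ and $\|\xi_j(t)\|\le p_t(o,j)$, the first term is at most
\[
1-\frac{\<\mathrm e^{-tL}\delta_o,g_s\>}{r(s)}=\frac1{r(s)}\int\frac{1-\mathrm e^{-t\lambda}}{1+s\lambda}\dd\mu(\lambda)
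\le\frac1{r(s)}\int\frac{2t\lambda\dd\mu(\lambda)}{(1+t\lambda)(1+s\lambda)}=\frac{2t}{t-s}\Big(1-\frac{r(t)}{r(s)}\Big),
\]
and $2t/(t-s)\le4$. The second term is at most $\|P_t(o,o)f^*\|/r(t)$, since $r(s)\ge r(t)$. For the third term, note that $s\<Lg_s,g_s\>\le r(s)$ and $p(t)\le r(s)$. By Lemma \ref{lem:semi}(b), it is at most
\[
\frac s{r(s)}\<Lg_s,g_s\>^{1/2}\<A\xi(t),\xi(t)\>^{1/2}\le\frac s{r(s)}\Big(\frac{r(s)}s\cdot\frac{p(t)}t\Big)^{1/2}\le\sqrt{\frac st}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
\emph{Construction.} Let $\beta=\limsup_t\beta_t$, $f^*=\varphi_0$, $F_0=\{o\}$ and $H_o=\<\cdot,\varphi_0\>$. Suppose that a finite set $F_{n-1}$ has been chosen. By Lemma \ref{lem:green}, $r(t)\to0$ and $tg_t(j)\to\infty$. So we can choose $t=t_n\ge\kappa+n$ with $\beta_t\ge\beta-1/n$ and
\begin{equation}\label{inner}
\sum_{j\in F_{n-1}}\Big(\kappa r(t)+\frac{R(j)}{\sqrt{tg_t(j)}}\Big)\le\frac1n ,
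\end{equation}
where $R(j)$ is defined in Appendix C. Next choose a finite set $F_n\supsetneq F_{n-1}$ that contains the ball of radius $n$ around $o$ and satisfies
\begin{equation}\label{outer}
(t+\kappa)\sum_{j\notin F_n}g_t(j)\le\frac1n .
\end{equation}
For $j\in Z_n=F_n\setminus F_{n-1}$, put
\[
H_j=\Big(\frac{w^{t}_j}{2t}\Big)^{1/2}\<\cdot,\varphi_0+\varphi_n\> .
\]
This defines $H_j$ at every node. The norms $\|H_j\|$ are at most one and vanish at infinity. The kernels have trivial intersection, since $\varphi_0$ and the vectors $\varphi_0+\varphi_n$ span a dense subspace.

\emph{A test family.} Fix $n$, and write $t=t_n$, $w=w^t$, $q=q_t$, $\bar u=\bar u(t)$ and $\gamma=q(o)/r(t)\le1$. Let $M$ be the orthogonal projection onto the span of $\varphi_0+\varphi_n$, so that $tT_j=w_jM$ on $Z_n$. Define
\[
\psi=\gamma g_t\otimes\frac{\varphi_n-\varphi_0}2+q\otimes\frac{\varphi_n+\varphi_0}2 .
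\]
Then $\|\psi_j\|\le g_t(j)$ and $\sum_j\<\psi_j,\varphi_0\>=-\beta_t/2$. Moreover,
\[
(I+tL+wM)\psi=\delta_o\otimes z_n,\qquad z_n=\gamma\frac{\varphi_n-\varphi_0}2+\frac{\varphi_n+\varphi_0}2,\qquad\|z_n\|\le1 .
\]
Pair $\psi\in\ell^1$ with the equation $(I+tA)\bar u=\1\otimes\varphi_0$. This gives
\begin{equation}\label{pair}
-\frac{\beta_t}2=\<z_n,\bar u_o\>+\sum_{j\notin Z_n}\<(tT_j-w_jM)\psi_j,\bar u_j\> .
\end{equation}

\emph{The remainder.} Since $\|\bar u_j\|\le1$, the nodes outside $F_n$ contribute at most $1/n$ in absolute value, by (\ref{outer}). Let $j\in F_{n-1}$. Then $\|w_jM\psi_j\|\le\kappa r(t)$. Since $T_j\varphi_n=0$,
\[
T_j\psi_j=\tfrac12\big(q(j)-\gamma g_t(j)\big)T_j\varphi_0 .
\]
The function $q-\gamma g_t$ vanishes at $o$. Lemma \ref{lem:green}(b), applied to $q$ and to $g_t$, therefore gives $t|q(j)-\gamma g_t(j)|\le R(j)$. Lemma \ref{lem:energy} gives
\[
|\<T_j\varphi_0,\bar u_j\>|\le\<T_j\bar u_j,\bar u_j\>^{1/2}\le(tg_t(j))^{-1/2}.
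\]
By (\ref{inner}), the nodes of $F_{n-1}$ also contribute at most $1/n$.

It now follows from (\ref{pair}) that $\|\bar u_o(t_n)\|\ge\beta/2-3/n$. Finally, Lemma \ref{lem:energy} shows that the difference of $\bar u(t)$ across any fixed edge tends to zero. Hence $\bar u_i(t)-\bar u_o(t)\to0$ for every $i$.
\end{proof}

\section{Key Lemmas}

Let $R(j)$ be the infimum of $\sum_l1/a_{i_li_{l+1}}$ over all paths $(i_l)$ from $o$ to $j$. The first lemma collects standard facts about the scalar resolvent.

\begin{lemma}\label{lem:green}
(a) We have $g_t>0$, $\sum_jg_t(j)=1$ and $p(t)\le r(t)$. Both $p$ and $r$ decrease to zero, and
\[
\eta(t)=1-\frac{\|g_t\|_2^2}{r(t)}\in[0,1],\qquad|t\eta'(t)|\le2,\qquad r(t)-r(2t)\ge\tfrac12\eta(t)r(t).
\]
(b) Let $w\ge0$ be bounded and $q=(I+tL+w)^{-1}\delta_o$. Then $0\le q\le g_t$ and
\[
0\le q(o)-q(j)\le R(j)/t .
\]
In particular, on a recurrent graph $tg_t(j)\to\infty$ for every $j$.
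\end{lemma}

\begin{proof}
(a) The first two assertions follow from $g_t(j)=\int_0^\infty\mathrm e^{-s}p_{ts}(o,j)\dd s$. Let $\mu$ be the spectral measure of $L$ at $\delta_o$. It has no atom at zero, because an element of the kernel of $L$ in $\ell^2$ is constant and $\G$ is infinite. We have
\[
p(t)=\int\mathrm e^{-t\lambda}\dd\mu,\qquad r(t)=\int\frac{\mathrm d\mu}{1+t\lambda},\qquad\|g_t\|_2^2=\int\frac{\mathrm d\mu}{(1+t\lambda)^2}.
\]
These formulas give the statements about $p$ and $r$, and they give
\[
\eta(t)r(t)=\int\frac{t\lambda\dd\mu}{(1+t\lambda)^2}=r(t)-\|g_t\|_2^2 .
\]
The derivatives of $\log\|g_t\|_2^2$ and $\log r(t)$ with respect to $\log t$ lie in $[-2,0]$ and $[-1,0]$, respectively. Hence $|t\eta'(t)|\le2$. The last inequality follows from $r(t)-r(2t)=\int t\lambda(1+t\lambda)^{-1}(1+2t\lambda)^{-1}\dd\mu$.

(b) The symmetric matrix $\Gamma=(I+tL+w)^{-1}$ is the resolvent of a killed walk. So its entries lie between zero and those of $(I+tL)^{-1}$. Each column $\Gamma(\cdot,i)$ vanishes at infinity and attains a positive maximum. At a point of maximum, $(I+tL+w)\Gamma(\cdot,i)$ is positive, so that point is $i$. Put $x=\Gamma(\delta_o-\delta_j)$. Then
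\[
0\le q(o)-q(j)\le\Gamma(o,o)-2\Gamma(o,j)+\Gamma(j,j)=x_o-x_j .
\]
The Cauchy--Schwarz inequality along paths gives $(x_o-x_j)^2\le R(j)\<Lx,x\>$. Also $t\<Lx,x\>\le\<\delta_o-\delta_j,x\>=x_o-x_j$. Hence $x_o-x_j\le R(j)/t$.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $x,f\in\ell^\infty$ satisfy $(I+tA)x=f$, and put
\[
D_j(x)=2\<T_jx_j,x_j\>+\sum_la_{jl}\|x_j-x_l\|^2 .
\]
Then $\sum_jtg_t(j)D_j(x)\le\|f\|_\infty^2$.
\end{lemma}

\begin{proof}
Let $\nu_j=\|x_j\|^2$. Expanding the squares gives $(L\nu)_j=2\<(Ax)_j,x_j\>-D_j(x)$. Hence
\[
((I+tL)\nu)_j=2\<f_j,x_j\>-\|x_j\|^2-tD_j(x)\le\|f\|_\infty^2-tD_j(x).
\]
Multiply by $g_t(j)$ and sum over $j$. The left-hand side becomes $\nu_o\ge0$.
\end{proof}

\end{document}
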